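# $L_\infty$ reconstruction with unknown rotations and no missing data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartley and Schaffalitzky showed that the largest reprojection error of a multiple-view reconstruction has a single minimum when the camera rotations are known. We ask what can be guaranteed when they are not. Throughout, each of $m$ points is measured in all $n$ views and must lie in front of every camera.

For projective cameras, and even for cameras sharing one unrestricted unknown focal length, it is NP-hard to tell data that can be fitted arbitrarily well from data that force an error of one sixth of their extent. Hence neither the $L_\infty$ nor the least-squares optimum can be approximated within any factor in polynomial time, unless P = NP. The earlier hardness theorem for structure and motion relied on missing data.

For calibrated cameras whose field of view is bounded away from $180^\circ$, a constant factor can be achieved. Given $\epsilon$, our algorithm finds a reconstruction with error $O(\epsilon)$ or determines that none has error at most $\epsilon$. It assumes nothing about the scene, the motion or the range of depths, and takes time $(nm/\epsilon)^{O(\log^2(1/\epsilon))}$. Bringing the factor arbitrarily close to 1 is NP-hard, even for fixed $\epsilon$.

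## 1 The structure and motion problem

Let $\mathbf x_{ij}\in\mathbb Q^2$ be the measured position of point $j$ in view $i$, for all $i\le n$ and $j\le m$. We call such data *complete*. A *projective reconstruction* consists of $3\times4$ matrices $\mathtt P_i$ and vectors $\mathbf X_j\in\mathbb R^4$ such that the third coordinate of every $\mathtt P_i\mathbf X_j$, its *depth*, is positive. This is the cheirality condition. With $\pi(\mathbf Y)=(Y_1/Y_3,Y_2/Y_3)$, the *error* of the reconstruction is

$$E_\infty=\max_{i,j}\,|\pi(\mathtt P_i\mathbf X_j)-\mathbf x_{ij}| .$$

We write $E_2$ for the square root of the sum of squares of the same distances.

In a *calibrated* reconstruction the points lie in $\mathbb R^3$. A camera is then a *pose* $(\mathtt R,\mathbf C)$, consisting of a rotation and a centre, and it maps $\mathbf X$ to $\pi(\mathtt R(\mathbf X-\mathbf C))$. A focal length $f$ multiplies this image by $f$.

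**Known rotations.** Hartley and Schaffalitzky [7] showed that the $L_\infty$ cost has a single minimum on a convex domain once the rotations are given. It can be found by convex programming [8, 9]. The rotations must come from elsewhere, however, and the guarantee does not cover their choice. Hartley and Kahl [6] search over rotations by branch and bound for one or two views. With $n$ views that search has dimension $3n-3$. See [16] for a recent survey of global methods.

**Factorization.** For affine cameras and complete data, the factorization method of Tomasi and Kanade [13] minimizes $E_2$ exactly. Its projective counterpart [12] minimizes an algebraic cost, and comes with no bound on reprojection error relative to the optimum.

**Missing data.** Nistér, Kahl and Stewénius [10] proved that structure and motion is NP-hard when measurements may be missing. This leaves open whether perspective cameras, like affine ones, become tractable when the data are complete.

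**Results.** For complete data, the answer depends on the camera model.

- For projective cameras, no approximation factor is achievable in polynomial time unless P = NP (Theorem 2.1).
- For calibrated cameras with a bounded field of view, $E_\infty$ can be approximated within a constant factor, in polynomial time at each fixed error level (Theorem 4.1). The algorithm reduces the problem to a list of known-rotation problems.
- For the same cameras, approximation within a factor $1.00005$ is NP-hard (Theorem 5.1).

We know of no earlier guarantee of the second kind for arbitrarily many perspective views of an arbitrary scene.

## 2 Projective cameras

**Theorem 2.1.** *For complete data in which every measurement is $(0,0)$ or $(1,0)$, it is NP-hard to distinguish the following cases.*

*(A) There are reconstructions with arbitrarily small error, each using cameras that are calibrated apart from a common focal length.*

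*(B) Every projective reconstruction satisfying the cheirality condition has error at least $1/6$.*

A partial order $\preceq$ on $\{1,\dots,q\}$ has *dimension at most three* if there are vectors $\mathbf y_j\in\mathbb R^3$ with

$$j\preceq i\iff y_{jk}\le y_{ik}\ \text{ for }k=1,2,3. \tag{1}$$

Yannakakis [15] proved that deciding this property is NP-complete. We shall make a camera test the three inequalities at once without showing which of them fails. The exponential scaling that turns an orthant into a half-space is a known device; see, for example, [11].

**The data.** There are four reference points $\mathbf E_0,\dots,\mathbf E_3$ and $q$ further points $\mathbf X_1,\dots,\mathbf X_q$. A view *marks* a point if it measures it at $(1,0)$. All unmarked points are measured at $(0,0)$.

- For each $i\le q$, an *order view* marks $\mathbf E_0$ and the points $\mathbf X_j$ with $j\preceq i$.
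- For each of the 14 non-empty proper subsets $S$ of $\{0,1,2,3\}$, a *subset view* marks the points $\mathbf E_k$ with $k\in S$.

**Proof of Theorem 2.1.** We show that (A) holds if the order has dimension at most three, and that (B) holds otherwise.

*From an embedding to a reconstruction.* Suppose (1) holds. Replacing coordinates by their ranks, we may assume $y_{jk}\in\{1,\dots,q\}$. Fix $b\ge2$. Put $\mathbf E_0$ at the origin of $\mathbb R^3$ and $\mathbf E_1,\mathbf E_2,\mathbf E_3$ at the unit coordinate vectors. Give $\mathbf X_j$ the coordinates $b^{2y_{jk}-2q-2}$.

Let $\beta_0,\dots,\beta_3$ be barycentric coordinates with respect to the $\mathbf E_k$. At each $\mathbf X_j$, all four are at least $b^{-2q}$. Associate with the views the non-constant affine functions

$$d_i=1+\sum_{k=1}^3 b^{2q+1-2y_{ik}}\beta_k,\qquad d_S=1+b^{2q+1}\sum_{k\notin S}\beta_k .$$

The $k$-th term of the sum in $d_i(\mathbf X_j)$ is $b^{2(y_{jk}-y_{ik})-1}$. This is at most $1/b$ if $y_{jk}\le y_{ik}$, and at least $b$ otherwise. Checking the reference points and subset views in the same way, we find that each view's function $d$ lies in $[1,1+3/b]$ at its marked points and is at least $b$ at the others. So $(1/d,0)$ is always within $3/b$ of the measurement.

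It remains to imitate the map $(1/d,0)$ by a camera. Let $g=|\nabla d|\le\sqrt3\,b^{2q+1}$ and $f=b^{-2q-3}$. Choose a rotation with rows $\mathbf r_1,\mathbf r_2$ and $\mathbf r_3=\nabla d/g$. Define the centre by

$$\mathbf r_1\cdot\mathbf C=-1/(fg),\qquad \mathbf r_2\cdot\mathbf C=0,\qquad d(\mathbf C)=0 .$$

A scene point $\mathbf X$ then has depth $d(\mathbf X)/g>0$, and its image at focal length $f$ is

$$\frac{(1+fg\,\mathbf r_1\cdot\mathbf X,\ \ fg\,\mathbf r_2\cdot\mathbf X)}{d(\mathbf X)} .$$

Since $|\mathbf X|\le1$ and $fg\le1/b$, the error is at most $4/b$. As $b$ is arbitrary, (A) holds.

*From a reconstruction to an embedding.* Suppose some projective reconstruction has error less than $1/6$. We first show that each $\mathbf X_j$ is a positive combination of the reference points.

Five vectors in $\mathbb R^4$ satisfy a non-trivial relation

$$\lambda\mathbf X_j=\sum_{k=0}^3\lambda_k\mathbf E_k,\qquad\lambda\ge0 .$$

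Let $S=\{k:\lambda_k>0\}$. Since depths are positive, $S$ is not empty. Suppose it is a proper subset. Let $\ell$ be the first row of the camera of subset view $S$, minus half its third row. Then $\ell$ is positive on the marked points and negative on the others. So every term $\lambda_k\ell(\mathbf E_k)$ is non-negative, while $\lambda\ell(\mathbf X_j)\le0$. All coefficients must vanish, a contradiction.

Thus every $\lambda_k$ is positive, and comparing depths gives $\lambda>0$. We may write $\mathbf X_j=\sum_k\xi_{jk}\mathbf E_k$ with all $\xi_{jk}>0$.

Now let $a_{ik}>0$ be the depth of $\mathbf E_k$ in order view $i$. In that view, the image of $\mathbf X_j$ is the mean of the images of the $\mathbf E_k$ with weights $w_k$ proportional to $a_{ik}\xi_{jk}$. The only marked reference point is $\mathbf E_0$, so the first coordinate of this mean differs from $w_0$ by less than $1/6$. Hence $w_0>2/3$ if $j\preceq i$, and $w_0<1/3$ otherwise.

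In the first case, $w_k/w_0<1/2$ for $k=1,2,3$. In the second, these three ratios sum to more than 2, so one exceeds $1/2$. Put $z_{jk}=\xi_{jk}/\xi_{j0}$ and $\tau_{ik}=a_{i0}/(2a_{ik})$. We have shown that

$$j\preceq i\ \Rightarrow\ z_{jk}<\tau_{ik}\text{ for all }k,\qquad\quad j\not\preceq i\ \Rightarrow\ z_{jk}>\tau_{ik}\text{ for some }k .$$

Define $y_{ik}=\max_{j\preceq i}z_{jk}$. If $j\preceq i$, transitivity gives $y_{jk}\le y_{ik}$ for all $k$. If not, then $y_{jk}\ge z_{jk}>\tau_{ik}>y_{ik}$ for some $k$. This is (1). ∎

**Other cost functions.** Unless P = NP, no polynomial-time algorithm always returns a reconstruction with $E_\infty\le K\inf E_\infty+1/7$, however large $K$ is. The same holds for $E_2$, whose infimum is 0 in case (A) and at least $1/6$ in case (B).

Ignoring a few large residuals does not help. Repeat each view and each point $t$ times, which preserves (A). In case (B), any choice of one copy of each view and point includes a residual of at least $1/6$. By averaging, there are at least $t^2$ such residuals. For any fixed $\delta>0$, a polynomially large $t$ makes this at least $N^{1-\delta}$, where $N$ is the new number of measurements.

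**Field of view.** Fixing $b$ and dividing the measurements by $f$ gives calibrated data, with a gap of $b/24$ between the two cases. So even for calibrated cameras, a constant-factor guarantee in polynomial time needs some bound on the field of view. The next two sections use no other geometric assumption.

## 3 Key points

Fix $\varphi>0$, and suppose that all measurements satisfy $|\mathbf x_{ij}|\le\varphi$. In this section and the next, implied constants depend only on $\varphi$, as does a sufficiently small constant $\epsilon_0\le1/2$.

Write $\overline{\mathbf Y}=\mathbf Y/|\mathbf Y|$. We use the elementary inequality

$$|\overline{\mathbf Y}-\overline{\mathbf Z}|\le2|\mathbf Y-\mathbf Z|/|\mathbf Y| . \tag{2}$$

The *image vector* of $\mathbf X$ in the pose $(\mathtt R,\mathbf C)$ is $\overline{\mathtt R(\mathbf X-\mathbf C)}$. The pose *faces* $\mathbf X$ if $\mathbf X$ has positive depth and its image has norm at most $\varphi+1$. Equivalently, the image vector has third coordinate at least $2c$, where

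$$2c=(1+(\varphi+1)^2)^{-1/2}.$$

We would like to compute each camera from a few *key* points. This cannot work for the whole pose. A scene may contain arbitrarily many nested scales, and locating a camera may require points at its own scale. Nor need the rotation be unique, since the configuration may be critical. What is true is that any rotation that fits the keys can be completed, by a suitable centre, to a pose that fits everything.

**Theorem 3.1.** *Let $\mathbf X_1,\dots,\mathbf X_m\in\mathbb R^3$ be arbitrary, and let $0<\epsilon\le\epsilon_0$. Among these points there is a set of $O(\log^2(1/\epsilon))$ keys with the following property.*

*Suppose that $(\mathtt R,\mathbf C)$ faces every point, that $(\mathtt R',\mathbf C')$ faces every key, and that their image vectors of each key differ by at most $3\epsilon$. Then there is a centre $\mathbf C''$ such that the image vectors of every point in $(\mathtt R,\mathbf C)$ and $(\mathtt R',\mathbf C'')$ differ by $O(\epsilon)$.*

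Zhang and Chin [17] construct small representative sets of views for $L_\infty$ triangulation of one point with known cameras. Here a single set of points serves all cameras at once.

### 3.1 Choosing the keys

We need two selection rules. The first is the maximal-volume principle [4]. The second is an online selection with a volume bound, in the manner of Woodruff and Yasuda [14].

**Lemma 3.2.**

*(a) Every finite set $T\subset\mathbb R^3$ has a subset $T'$ of at most ten points such that $\max_T|Q|\le10\max_{T'}|Q|$ for every vector-valued polynomial $Q$ of degree at most two.*

*(b) From any finite list of unit vectors $\mathbf u_1,\mathbf u_2,\dots$ in $\mathbb R^3$, one can select $O(\log(1/\epsilon))$ so that, for every linear map $L$ and every $j$,*

$$|L\mathbf u_j|\le2\max\Big(\epsilon\|L\|,\ \max_{k\le j,\ k\text{ selected}}|L\mathbf u_k|\Big).$$

**Proof.** (a) Map each point to its vector of ten monomials of degree at most two. Among these vectors, choose a basis of their span with the largest volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$.

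(b) Let $D$ be the convex hull of the ball of radius $\epsilon$, the vectors selected so far, and their negatives. Select the next vector $\mathbf u$ if it is not in $2D$. The inequality follows from the convexity of $|L\,\cdot|$.

When $\mathbf u$ is selected, the set $\frac23\mathbf u+\frac13D$ lies in the new hull. It is disjoint from $D$, since otherwise $\mathbf u\in\frac32D-\frac12D=2D$. So each selection multiplies the volume by at least $28/27$. The hull stays inside the unit ball, which bounds the number of selections. ∎

**Tips.** Fix $O(1)$ unit vectors $\mathbf v$ such that every unit vector is within $c$ of one of them. For each $\mathbf v$, choose a scene point that minimizes $\mathbf v\cdot\mathbf X_j$. Call these points *tips*. The next lemma says that a camera is never much closer to the scene than it is to some tip.

**Lemma 3.3.** *If $(\mathtt R,\mathbf C)$ faces every tip, there is a tip $\mathbf B$ such that*

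$$|\mathbf X_j-\mathbf C|\ge c\,|\mathbf B-\mathbf C|>0\quad\text{for all }j.$$

*Moreover, the image vector of every $\mathbf X_j$ has third coordinate greater than $-c$.*

**Proof.** Take $\mathbf v$ within $c$ of the third row of $\mathtt R$, and let $\mathbf B$ be its tip. Then

$$\mathbf v\cdot(\mathbf X_j-\mathbf C)\ge\mathbf v\cdot(\mathbf B-\mathbf C)\ge(2c-c)|\mathbf B-\mathbf C|>0 .$$

Both statements follow. ∎

**Markers.** For each tip $\mathbf A$, list all points $\mathbf X_j\ne\mathbf A$ by decreasing distance from $\mathbf A$. Apply Lemma 3.2(b) to their directions $\overline{\mathbf X_j-\mathbf A}$. The selected points, together with all the tips, are the *markers* of $\mathbf A$. There are $O(\log(1/\epsilon))$ of them.

**Shells.** Assign each point $\mathbf X_j$ to a nearest tip, and let $r_j$ be its distance from that tip. For an integer $t$, *shell $t$* of $\mathbf A$ consists of the points assigned to $\mathbf A$ with $2^t\le r_j<2^{t+1}$.

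Call $t$ *active* for $\mathbf A$ if the distance from $\mathbf A$ to one of its markers lies in $[\epsilon2^t,\,2^{t+1}/\epsilon^2]$. Each marker makes at most $O(\log(1/\epsilon))$ consecutive integers active. From each active shell, select at most ten points by Lemma 3.2(a).

**Bands.** The inactive integers form $O(\log(1/\epsilon))$ maximal runs. The union of the shells in one run, if non-empty, is a *band*. Let $r_-$ and $r_+$ be the least and greatest values of $r_j$ in a band of $\mathbf A$. By construction,

$$\text{no marker of }\mathbf A\text{ has its distance from }\mathbf A\text{ in }[\epsilon r_-,\ r_+/\epsilon^2]. \tag{3}$$

Apply Lemma 3.2(b) twice to the directions from $\mathbf A$ of the points in the band: once in order of decreasing distance, and once in order of increasing distance.

The *keys* are all the markers, together with the points selected from active shells and bands. There are $O(\log^2(1/\epsilon))$ of them.

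### 3.2 Proof of Theorem 3.1

Let $\mathbf a_j$ and $\mathbf a_j'$ be the image vectors of $\mathbf X_j$ in the two poses. We compare them using the quadratic polynomial

$$Q(\mathbf X)=\mathtt R(\mathbf X-\mathbf C)\times\mathtt R'(\mathbf X-\mathbf C') .$$

Fix a tip $\mathbf A$, take it as the origin, and put $s=|\mathbf C|$ and $s'=|\mathbf C'|$. For a point assigned to $\mathbf A$, define

$$w_j=(r_j+s)(r_j+s') .$$

If the point is a key, the hypothesis gives

$$|Q(\mathbf X_j)|\le3\epsilon w_j . \tag{4}$$

Conversely, for any point assigned to $\mathbf A$,

$$|Q(\mathbf X_j)|=O(\epsilon w_j)\quad\Longrightarrow\quad|\mathbf a_j-\mathbf a'_j|=O(\epsilon). \tag{5}$$

To prove (5), let $\mathbf B$ be the tip that Lemma 3.3 gives for $(\mathtt R,\mathbf C)$. Since $\mathbf A$ is a nearest tip to $\mathbf X_j$,

$$r_j\le|\mathbf X_j-\mathbf B|\le(1+1/c)|\mathbf X_j-\mathbf C| .$$

Also $s\le r_j+|\mathbf X_j-\mathbf C|$, so $r_j+s=O(|\mathbf X_j-\mathbf C|)$. The same holds for the second pose, which also faces every tip. The premise of (5) therefore gives $|\mathbf a_j\times\mathbf a_j'|=O(\epsilon)$. The third coordinate of $\mathbf a_j+\mathbf a'_j$ exceeds $2c-c$, so

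$$|\mathbf a_j\times\mathbf a'_j|=\tfrac12|\mathbf a_j+\mathbf a'_j|\,|\mathbf a_j-\mathbf a'_j|\ge\tfrac c2|\mathbf a_j-\mathbf a'_j| .$$

This proves (5).

**Active shells.** Within a shell, $w_j$ varies by a factor of at most four. By (4), Lemma 3.2(a) and (5), the two poses agree within $O(\epsilon)$ on every active shell. They also agree on points with $r_j=0$, which coincide with a key.

**Bands.** Fix a band of $\mathbf A$, and write its points as $\mathbf X_j=r_j\mathbf u_j$. Split $Q=Q_0+Q_1+Q_2$ into homogeneous parts. Since $\mathbf A$ is a key, $|Q_0|\le3\epsilon ss'$. Expanding the cross product gives

$$\|Q_1\|\le s+s',\qquad Q_2(\mathbf X)=\mathtt R\mathbf X\times\mathtt R'\mathbf X .$$

Suppose we know that $|Q_2(\mathbf X_j)|=O(\epsilon w_j)$ throughout the band. Then the premise of (5) is equivalent to

$$|Q_1(\mathbf u_j)|=O\big(\epsilon\,(r_j+s+s'+ss'/r_j)\big), \tag{6}$$

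and by (4) this holds for the keys in the band. There are three cases.

*Case 1: $s+s'\ge r_+/\epsilon$.* Here

$$|Q_2(\mathbf X_j)|\le r_j^2\le\epsilon r_j(s+s')\le\epsilon w_j .$$

Since $r_j\le s+s'$, the term $r_j$ may be dropped from (6). The remaining bound does not decrease as $r_j$ decreases, and it dominates $\epsilon\|Q_1\|$. So Lemma 3.2(b), in order of decreasing distance, extends (6) from the keys to the whole band.

In the other two cases, $s+s'<r_+/\epsilon$. We claim that then

$$|(\mathtt R-\mathtt R')\mathbf X|\le10\epsilon|\mathbf X|\quad\text{for every scene point with }|\mathbf X|\ge\epsilon r_- , \tag{7}$$

whichever tip that point is assigned to.

Indeed, consider a marker $\mathbf X_k$ selected no later than $\mathbf X$ in the list for $\mathbf A$. Then $|\mathbf X_k|\ge\epsilon r_-$, so (3) gives $|\mathbf X_k|>r_+/\epsilon^2>(s+s')/\epsilon$. By (2),

$$|(\mathtt R-\mathtt R')\overline{\mathbf X_k}|\le|\mathbf a_k-\mathbf a'_k|+2(s+s')/|\mathbf X_k|\le5\epsilon .$$

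Lemma 3.2(b), with $\|\mathtt R-\mathtt R'\|\le2$, now gives (7).

*Case 2: $s+s'<r_+/\epsilon$ and $s\le r_-$.* By (7),

$$|Q_2(\mathbf X_j)|=|\mathtt R\mathbf X_j\times(\mathtt R'-\mathtt R)\mathbf X_j|\le10\epsilon r_j^2\le10\epsilon w_j .$$

Since $ss'/r_j\le s'$, that term may be dropped from (6). The remaining bound increases with $r_j$, and again dominates $\epsilon\|Q_1\|$. So Lemma 3.2(b), in order of increasing distance, extends (6) to the whole band.

*Case 3: $s+s'<r_+/\epsilon$ and $s>r_-$.* Now the keys need not locate the camera, and we replace its centre. Put $\mathbf C''=\mathtt R'^{\top}\mathtt R\mathbf C$. For every scene point $\mathbf X$,

$$\mathtt R'(\mathbf X-\mathbf C'')-\mathtt R(\mathbf X-\mathbf C)=(\mathtt R'-\mathtt R)\mathbf X . \tag{8}$$

If $|\mathbf X|\ge\epsilon r_-$, this vector has norm at most $10\epsilon|\mathbf X|$, by (7). Otherwise its norm is at most $2\epsilon s$.

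The tip $\mathbf B$ given by Lemma 3.3 for $(\mathtt R,\mathbf C)$ is a marker of $\mathbf A$. By (3), either $|\mathbf B|<\epsilon s$ or $|\mathbf B|>s/\epsilon$. In both cases $|\mathbf B-\mathbf C|\ge s/2$, so $|\mathbf X-\mathbf C|\ge cs/2$. Thus $s$ and $|\mathbf X|$ are both $O(|\mathbf X-\mathbf C|)$, and (8) has norm $O(\epsilon|\mathbf X-\mathbf C|)$. By (2), the centre $\mathbf C''$ satisfies the theorem for the entire scene.

If Case 3 occurs for some band of some tip, we are done. If it never occurs, the two poses agree within $O(\epsilon)$ on every point, and we take $\mathbf C''=\mathbf C'$. ∎

## 4 Calibrated reconstruction

Theorem 3.1 only asserts that suitable centres exist. That is enough, because finding centres and points for given rotations is the convex problem of [7].

**Theorem 4.1.** *For each $\varphi>0$ there are a constant $K$ and a deterministic algorithm with the following property. Given complete data with $|\mathbf x_{ij}|\le\varphi$ and a rational $\epsilon\in(0,1/2]$, the algorithm either returns a calibrated reconstruction with error at most $K\epsilon$, or correctly reports that no calibrated reconstruction has error at most $\epsilon$. Its running time is*

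$$(nm/\epsilon)^{O(\log^2(1/\epsilon))}$$

*times a polynomial in the bit length of the input.*

Guessing a few representatives and fitting the rest to them is a familiar strategy in low-rank approximation [2]. Here we have no bound on the ratios of distances between keys, so we enumerate their configurations algebraically.

We use the following result [1, Chapter 13]. Given $M$ integer polynomials of bounded degree in $p$ real variables, all sign vectors that they attain can be listed in time $M^{p+1}2^{O(p)}$ times a polynomial in the bit length.

**Proof.** If $\epsilon>\epsilon_0$, use identical cameras and put all points on their optical axis. The error is at most $\varphi\le(\varphi/\epsilon_0)\epsilon$. So assume $\epsilon\le\epsilon_0$, and let $h=O(\log^2(1/\epsilon))$ be the bound on the number of keys.

Using a grid of quaternions, construct a set $\mathcal R$ of $O(\epsilon^{-3})$ rational rotations. Make it fine enough that rounding a rotation to $\mathcal R$ keeps every faced point in front of the camera and moves its image by at most $\epsilon$.

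*Listing the rotations.* Let $J$ be a set of at most $h$ point indices, and let $\mathbf y=(\mathbf y_j)_{j\in J}$ be proposed positions for them. Call $\mathtt R\in\mathcal R$ *admissible for view $i$ at $\mathbf y$* if there is a centre $\mathbf C$ such that each $\mathbf y_j$ has positive depth in $(\mathtt R,\mathbf C)$ and projects within $2\epsilon$ of $\mathbf x_{ij}$.

Each index $j$ confines $\mathbf C$ to a convex subset of $\mathbb R^3$. By Helly's theorem, a centre exists if and only if one exists for every choice of at most four indices. The condition for four indices is a fixed first-order formula in their positions and measurements, $\mathtt R$ and $\epsilon$. By the Tarski–Seidenberg theorem, it is equivalent to a fixed Boolean combination of polynomial inequalities.

Hence the whole table of admissible pairs $(i,\mathtt R)$ is determined by the signs of $O(nh^4\epsilon^{-3})$ polynomials of bounded degree in the at most $3h$ coordinates of $\mathbf y$. For every $J$, list all tables that occur. Whenever a table has an admissible rotation for every view, choose one, $\mathtt R'_i$, for each $i$. This gives $(nm/\epsilon)^{O(h)}$ assignments of rotations, within the stated time.

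*One assignment is good.* Suppose that $(\mathtt R_i,\mathbf C_i)$ and $\mathbf X_j$ form a reconstruction with error at most $\epsilon$. Each of its cameras faces every point. Let $J$ index its keys, and let $\mathbf y$ be their positions. The rounded rotations $\mathtt R_i$ are admissible at $\mathbf y$, so the table of $\mathbf y$ contributes an assignment $(\mathtt R_i')$.

By admissibility, each $\mathtt R_i'$ belongs to a pose that faces the keys and images them within $3\epsilon$ of their images in $(\mathtt R_i,\mathbf C_i)$. The map $\mathbf x\mapsto\overline{(\mathbf x,1)}$ does not increase distances, so Theorem 3.1 applies. It provides centres $\mathbf C''_i$ for which all image vectors are within $O(\epsilon)$ of the original ones.

For small enough $\epsilon_0$, these vectors have third coordinate at least $c$, and $\pi$ is Lipschitz on that part of the sphere. So the rotations $\mathtt R'_i$ admit a reconstruction with error at most $K'\epsilon$, for an integer $K'$ depending only on $\varphi$.

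*Solving for centres and points.* For each listed assignment, write $\mathbf Y_{ij}=\mathtt R'_i(\mathbf X_j-\mathbf C_i)$, with all points and centres unknown. Solve the linear inequalities

$$Y_{ij,3}\ge1,\qquad|Y_{ij,l}-x_{ij,l}Y_{ij,3}|\le K'\epsilon\,Y_{ij,3}\quad(l=1,2).$$

Any solution is a reconstruction with error at most $2K'\epsilon$. For the good assignment a solution exists, since the scene can be scaled to make all depths at least 1. If no system is feasible, no reconstruction has error at most $\epsilon$. ∎

**Unknown error level.** Run the algorithm for $\epsilon=1/2,1/4,\dots$ down to a chosen tolerance $\beta$, and keep the best of its outputs and the trivial reconstruction. This gives error $O(\inf E_\infty+\beta)$, with $\beta$ in place of $\epsilon$ in the time bound.

## 5 The exact minimum

With known rotations, the optimum can be approached as closely as we wish. With unknown rotations this is NP-hard, even for a narrow field of view and nearly constant depth. The proof uses the fact that a small enough $L_\infty$ error preserves signs, as does the hardness proof of Gillis and Shitov [5] for rank-one approximation. Sign patterns of points and planes also underlie the hardness result on feature visibility in [3].

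**Theorem 5.1.** *Fix a rational $\alpha\in(0,1]$. For complete data with measurements in $\{(0,0),(\alpha,0),(-\alpha,0)\}$, it is NP-hard to distinguish the following cases.*

*(A) Some calibrated reconstruction has error at most $(1-1/20000)\alpha$, with all depths equal within a factor $1.02$.*

*(B) Every projective reconstruction satisfying the cheirality condition has error at least $\alpha$.*

**Proof.** We reduce from 3-SAT. Replace each variable by three copies, use the $k$-th copy in the $k$-th position of each clause, and add six clauses per variable to force its copies to agree. The variables then fall into three classes, and each clause has one literal from each class.

There is one view per variable and one per clause. Giving a point the sign $\pm$ in a view means measuring it at $(\pm\alpha,0)$.

For each clause, create 15 points, one for each sign pattern $(\sigma_1,\dots,\sigma_4)\ne(-,-,-,+)$. For $k\le3$, this point has sign $\sigma_k$ in the view of the clause's $k$-th variable, reversed if the literal is negated. It has sign $\sigma_4$ in the view of the clause. One further point $\mathbf O$ has sign $+$ in every clause view. All other measurements are $(0,0)$.

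*A reconstruction with error below $\alpha$ gives a satisfying assignment.* Declare a variable true if the first row of its camera is positive on $\mathbf O$. For a clause, let $\ell_1,\dots,\ell_4$ be the first rows of its four cameras, negated for negated literals. These functionals take the prescribed signs on the clause's 15 points.

Let $d$ be the third row of any camera, which is positive on every point. There is a non-trivial relation

$$\mu_1\ell_1+\dots+\mu_4\ell_4+\mu d=0,\qquad\mu\ge0,$$

and some $\mu_k$ is non-zero. No point can have signs agreeing with all the non-zero $\mu_k$, since the left side would be positive there. So $(\mu_1,\dots,\mu_4)$ has exactly the signs $(-,-,-,+)$.

At $\mathbf O$, the sum $\mu_4\ell_4+\mu d$ is positive. Hence $\ell_k(\mathbf O)>0$ for some $k\le3$, and the clause is satisfied. An unsatisfiable formula therefore gives (B).

*A satisfying assignment gives (A).* Put $\mathbf O$ at the origin. To a variable of class $k$, attach the affine function $X_k+1$ if it is true and $X_k-1$ if it is false. For a clause, let $\ell_1,\ell_2,\ell_3$ be the functions of its variables, negated for negated literals. Choose a true literal $t$, and attach to the clause the function

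$$\ell_4=\ell_1+\ell_2+\ell_3+3\ell_t-1 .$$

Then $1\le\ell_4(\mathbf O)\le5$ and $|\nabla\ell_4|=\sqrt{18}$.

Place the clause's points by specifying $\ell_1,\ell_2,\ell_3$.

- If $\sigma_4=-$, take $\ell_k=\sigma_k/10$. Then $\ell_4\le-0.4$.
- If $\sigma_4=+$, take $\ell_k=2$ where $\sigma_k=+$, and $\ell_k=-1/10$ elsewhere. At least one of the three values is 2, so $\ell_4\ge0.5$.

Each view now has a plane, the zero set of its function. Every point with a sign in that view is on the correct side, at distance at least $0.09$. All points lie in $[-3,3]^3$, and hence within distance 7 of the foot of the perpendicular from $\mathbf O$ to the plane.

Put the camera in this plane, at distance $1100/\alpha$ from the foot and looking at it. Take its first image axis along the positive normal. A point then has image $\lambda(u,v)$, where $u$ is its signed distance from the plane, $u^2+v^2\le49$, and the inverse depth $\lambda$ lies in $[\alpha/1107,\ \alpha/1093]$.

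A measurement $(0,0)$ has error at most $7\alpha/1093$. A signed measurement has squared error

$$\alpha^2-2\alpha\lambda|u|+\lambda^2(u^2+v^2)\le\alpha^2\Big(1-\frac{0.18}{1107}+\frac{49}{1093^2}\Big)<\alpha^2(1-10^{-4}).$$

This gives (A). ∎

Taking $\alpha\le\min(\varphi,1/2)$ and $\epsilon=(1-1/20000)\alpha$ shows that the constant $K$ in Theorem 4.1 must exceed $1.00005$, unless P = NP.

## 6 Strengths and limits of the results

Theorem 4.1 needs no initial estimate, noise model or non-degeneracy condition. It covers planar scenes, vanishing baselines, critical configurations and unbounded depth ratios. When the algorithm returns no reconstruction, the data cannot be fitted within the stated tolerance.

The algorithm is not practical as it stands, and we have not tried to make $K$ small. Its running time is polynomial for fixed $\epsilon$, but only quasi-polynomial when $\epsilon$ is inversely polynomial in the size of the data. Like other $L_\infty$ methods, it is useful only after outliers have been removed. It does not cover the omnidirectional cameras of [7], for which Lemma 3.3 fails.

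The hardness theorems are worst-case statements, and both proofs use cheirality. The reconstructions in Theorem 2.1 have exponentially large depth ratios and an exponentially small focal length. That theorem therefore says that a guarantee for projective reconstruction must restrict the geometry in some way. It does not say that ordinary image sequences are hard.

## 7 Conclusions

Missing data are not the only source of hardness in structure and motion. With complete data and cheirality constraints, projective reconstruction admits no polynomial-time approximation of the $L_\infty$ or $L_2$ error unless P = NP. For calibrated cameras with a bounded field of view and complete data, the known-rotation assumption of Hartley and Schaffalitzky can be removed, in polynomial time at each fixed error level. The price is a constant factor in the error, and some such factor is unavoidable unless P = NP.

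It remains open whether the running time can be made polynomial in $1/\epsilon$, what the best factor is, and whether a constant factor is possible when the calibration is unknown but confined to a bounded range.
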